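\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\operatorname{err}}
\newcommand{\DIS}{\operatorname{DIS}}

\title{The Label Complexity of Data Subset Selection\\ in Any Number of Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotation is expensive, and it is ordered in a few large batches. A common pipeline labels a random seed set, trains a model, and uses that model to select one further subset. The best known guarantees for active learning with arbitrary label noise use many more rounds. We determine, up to logarithmic factors, how many labels are needed with $R$ rounds, for every $R$. Suppose that the model class has VC dimension $d$, best error at most $\beta$ and disagreement coefficient at most $\theta\le1/\beta$. Then the minimax number of labels for excess error $\epsilon\le\beta/100$ is
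\[
\widetilde\Theta\left(\frac{d\beta^2}{\epsilon^2}+\frac{d\theta\beta}{\epsilon}+(d\theta)^{1-1/R}\Big(\frac{d\beta}{\epsilon^2}\Big)^{1/R}\right).
\]
The lower bound assumes that $d$ and $\theta$ are at least logarithmic in $1/\epsilon$. The first term is tight up to a constant. In particular, for every class and every dataset, a random seed and one selected subset use $O(d\beta^2/\epsilon^2)+\widetilde O(d/\epsilon)$ labels. Single-shot selection therefore attains the optimal leading term of fully sequential active learning.
\end{abstract}

\section{Introduction}
Modern classifiers are trained on large annotated datasets, and labels usually cost far more than raw data. Subset selection tries to find a small part of the data whose labels are enough to train an equally good model. Annotators work in parallel and retraining is slow, so labels are requested in very few batches.

Ramalingam, Awasthi and Kumar~\cite{RAK} study the single-shot version of this task. A model trained on a random seed set is used to choose one subset that is both uncertain and diverse. They prove a $3$-approximation for an objective that adds margin scores to the $k$-center cost, and they measure the accuracy of the resulting model by experiment. This leaves two basic questions. Can one selected subset be guaranteed to give nearly the accuracy of the full data? How many more labels does it take than an algorithm that retrains after every label?

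The main difficulty is label noise. Let $\beta$ be the error of the best model in a class of VC dimension $d$. Random sampling needs about $d\beta/\epsilon^2$ labels to reach error $\beta+\epsilon$, and every active learner needs $\Omega(d\beta^2/\epsilon^2)$ in the worst case~\cite{Kaa,BDL}. Hanneke~\cite{Han25} recently showed that this smaller leading term can be attained for every class. His algorithm works through a sequence of adaptive stages whose number grows as $\epsilon$ decreases.

We answer both questions by finding the trade-off between labels and rounds. Let $\theta$ be the disagreement coefficient, defined in Section~\ref{sec:prelim}, and let $R$ be the number of rounds. The seed counts as a round, so single-shot selection has $R=2$. Throughout the paper,
\begin{equation}\label{eq:params}
\rho=\frac{\beta}{\epsilon},\qquad \lambda=\Big(\frac{\beta}{\theta\epsilon^2}\Big)^{1/R},\qquad L=\lceil\log_2(1/\epsilon)\rceil+1 .
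\end{equation}
Our contributions are the following:
\begin{itemize}
\item We give an $R$-round algorithm that uses $O(d\rho^2)+\widetilde O(d\theta\rho+d\theta\lambda)$ labels. It handles multiclass labels and arbitrary noise (Theorem~\ref{thm:upper}).
\item We deduce that single-shot selection needs only $O(d\beta^2/\epsilon^2)+\widetilde O(d/\epsilon)$ labels, for every class and every dataset (Corollary~\ref{cor:single}).
\item We prove that each of the three terms is necessary, for every $R$ (Theorem~\ref{thm:lower}). The third term is the price of batching. At $R=1$ it equals the cost of random sampling, so the seed cannot be omitted.
\end{itemize}

\section{Previous Work}
{\bf Subset selection.} Margin sampling~\cite{RS}, $k$-center core-sets~\cite{SS} and methods that combine uncertainty with diversity~\cite{Ash,RAK} are standard ways to choose a batch. The guarantee in~\cite{RAK} concerns the selection objective, while ours concerns the error of the trained model. Our algorithm also selects by weighted covering. It covers the mistakes of the seed model, using regions where another model disagrees with it in place of metric balls.

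{\bf Agnostic active learning.} Disagreement-based algorithms~\cite{BBL06,Han07,DHM} use $\widetilde O(d\theta\rho^2)$ labels and can be run in logarithmically many rounds (see~\cite{Han14}). When $\theta\approx1/\beta$ this is no better than random sampling. The closest earlier result is Hanneke's bound $O(d\rho^2)+\widetilde O(d\min\{s,1/\epsilon\})$, where $s$ is the star number~\cite{Han25}. The optimal leading term with unrestricted adaptivity is his, and our contribution is the dependence on $R$. We borrow his idea of isolating a region of mass $O(\beta)$ that carries the variance, sampling it heavily, and predicting with different models on different regions. A related idea appears in passive learning~\cite{HLZ}. We show that such a region can be built from one non-adaptive sample, at any resolution. Our lower bounds for the first two terms adapt standard constructions~\cite{Kaa,BDL,HY}.

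{\bf Limited adaptivity.} Two-stage designs are known for piecewise constant regression~\cite{CWN}. Batch algorithms have been analyzed under well-specified noise models~\cite{GWZ} and for noiseless polynomial threshold functions~\cite{BHYY}. Hanneke~\cite{Han12} asked whether two batches always suffice in an asymptotic, noiseless model, which differs from ours. We are not aware of an earlier trade-off with matching bounds for general classes and arbitrary noise. The repeated sampling in our covering routine resembles the sample-and-prune technique for parallel greedy algorithms~\cite{KMVV}.

\section{Preliminaries and notations}\label{sec:prelim}
The dataset has points $x_1,\dots,x_n$ with fixed hidden labels $y_1,\dots,y_n$. Let $G=\{1,\dots,n\}$ and let $\mu$ be the uniform measure on $G$. A classifier $h$ has mistake set $E_h=\{i:h(x_i)\ne y_i\}$ and error $\err(h)=\mu(E_h)$. We are given a class $H$, and $h^*\in H$ has minimum error. We write $C$ and $c$ for large and small positive absolute constants, whose values may change between occurrences.

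Let $d\ge1$ bound the VC dimension of the family of graphs $\{(x,h(x))\}_x$, $h\in H$. For binary labels this is the VC dimension of $H$. The family $\{E_h\}_{h\in H}$ has VC dimension at most $d$. So does the family of sets $\{i:h(x_i)\ne f(x_i)\}$, for any fixed $f$.

\medskip\noindent
{\bf Disagreement coefficient.} Let $B(h,r)$ be the set of models in $H$ that differ from $h$ on mass at most $r$. For $V\subseteq H$, let $\DIS(V)\subseteq G$ be the set where some two models of $V$ differ. The disagreement coefficient at scale $\beta$~\cite{Han07} is at most $\theta$ if
\begin{equation}\label{eq:theta}
\mu(\DIS(B(h,r)))\le\theta r\qquad\text{for all }h\in H\text{ and }r\ge\beta .
\end{equation}
This condition does not involve the labels, and it always holds with $\theta=1/\beta$.

\medskip\noindent
{\bf The $R$-round problem.} Let $0<\epsilon\le\beta\le1/2$ and $1\le\theta\le1/\beta$. A \emph{$(d,\beta,\theta)$-instance} is a class and a dataset as above that satisfy $\err(h^*)\le\beta$ and~\eqref{eq:theta}. The algorithm knows $H$, the points and the parameters. In each of at most $R$ rounds it chooses a set of points and receives their labels. It then outputs a classifier $g$, not necessarily in $H$. It \emph{succeeds} if $\err(g)\le\err(h^*)+\epsilon$.

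\medskip\noindent
{\bf Sampling bounds.} A \emph{sample} consists of $m$ independent draws from $\mu$, and $\hat\mu$ is its empirical measure. Let $\mathcal U$ be a family of sets with growth function $\Pi$, and let $\gamma\in(0,1]$. The relative deviation bounds of Vapnik and Chervonenkis (see~\cite[Theorem 5.1]{BBL05}) imply that, with probability at least $1-\delta$,
\[
|\hat\mu(U)-\mu(U)|\le\gamma\mu(U)+C\,\frac{\ln\Pi(2m)+\ln(2/\delta)}{\gamma m}\qquad\text{for all }U\in\mathcal U .
\]
We use this in the following form. For a target failure probability $\delta\le1/2$ and $\xi\in(0,1]$, put $\delta'=\delta/(CL^2)$ and
\[
m(\gamma,\xi)=\Big\lceil C\,\frac{d\ln(2/(\gamma\xi))+\ln(1/\delta')}{\gamma^2\xi}\Big\rceil .
\]
Fix a Boolean formula in $t\ge1$ variable sets and any number of fixed sets, where each variable ranges over a family of VC dimension at most $d$. By Sauer's lemma, the resulting family has $\ln\Pi(2m)\le td\ln(2em/d)$. Hence, with probability at least $1-4^{-t}\delta'$, a sample of size $m(\gamma,\xi)$ satisfies
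\begin{equation}\label{eq:dev}
|\hat\mu(U)-\mu(U)|\le\gamma\,(\mu(U)+t\xi)\qquad\text{for every set $U$ given by the formula.}
\end{equation}
We also use the additive bound~\cite{Tal,LLS}. Under any distribution, $C(d+\ln(1/\delta))/\alpha^2$ draws estimate the masses of all sets in a family of VC dimension $d$ to within $\alpha$, with probability at least $1-\delta$.

\section{Subset selection in $R$ rounds}
Consider first the single-shot case. The seed gives a model $f$ of error $O(\beta)$, and a competitor $h$ can beat $f$ only on the set $A_h$ where the two disagree. Each relevant $A_h$ has mass $O(\beta)$. Their union may still be the whole dataset, so labeling wherever there is disagreement saves nothing.

We therefore select only those sets $A_h$ that contain many \emph{uncovered} mistakes of $f$ relative to their mass. Counting mistakes favors regions where the seed model is unreliable. Counting only uncovered mistakes makes the selected regions diverse. Their union $D$ has mass $O(\beta)$, because each set is charged to new mistakes. Then $O(d\rho^2)$ labels suffice inside $D$.

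The obstacle is overfitting. The region $D$ may be a union of about $\rho$ sets, and uniform convergence over all such unions would cost as much as random sampling. Algorithm~\ref{alg:cover} avoids this by making several greedy passes over independent parts of the seed, with slowly increasing thresholds. Each pass corrects the overfitting of the previous one and pays at most half as much.

Algorithm~\ref{alg:main} handles general $R$. Its early rounds shrink the set of candidate models in the usual disagreement-based way. It uses the resolutions
\[
\kappa=\max\{\rho,\lambda\},\qquad \xi_r=\max\Big\{\frac1{\theta\kappa^r},\,\epsilon\Big\},\qquad \xi=\xi_{R-1}.
\]

\begin{algorithm}[!ht]
1. Set $V_0=H$ and $W_0=G$.\\
2. In each round $r=1,\dots,R-1$, draw a sample of size $m(1/2,\xi_r)$ and label its points in $W_{r-1}$. Let $f_r\in V_{r-1}$ minimize $\hat\mu(E_h\cap W_{r-1})$. Set $V_r=V_{r-1}\cap B(f_r,4\beta+2\xi_r)$ and $W_r=\DIS(V_r)$. If $\xi<\beta$, then in round $R-1$ also draw all samples needed in step 5, and label their points in $W_{R-2}$.\\
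3. Let $V=V_{R-1}$ and $W=W_{R-1}$. If $\xi\ge\beta$, then in round $R$ draw a sample of size $m(\epsilon/(8\beta),\beta)$ and label its points in $W$. Output the $h\in V$ that minimizes $\hat\mu(E_h\cap W)$, and stop.\\
4. Otherwise, let $f=f_{R-1}$, $M=E_f\cap W_{R-2}$, and $A_h=\{i:h(x_i)\ne f(x_i)\}$ for $h\in V$.\\
5. Set $D_0=\emptyset$ and $D_k=\textsc{Cover}(D_{k-1})$ for $k=1,\dots,K$, where $K=\lceil\log_2(1/\xi)\rceil$. Let $D=D_K$. Let $g_{h,k}$ predict as $h$ on $D_k$ and as $f$ elsewhere.\\
6. In round $R$, label $\lceil C\rho^2(d+\ln(1/\delta))\rceil$ uniform draws from $D$, if $D\neq\emptyset$. Also draw a sample of size $m(\epsilon/(32\xi),\xi)$ and label its points in $W\setminus D$.\\
7. On $D$, output the $g_{h,k}$ ($h\in V$, $1\le k\le K$) with the fewest mistakes on the draws from $D$. Outside $D$, output the model in $V'=\{h\in V:\mu(A_h\setminus D)\le2\xi\}$ that minimizes $\hat\mu((E_h\cap W)\setminus D)$.
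\caption{Subset selection in $R$ rounds.}\label{alg:main}
\end{algorithm}

\begin{algorithm}[!ht]
1. \textbf{Input:} a set $F_0\subseteq G$. Give each set $A=A_h$, $h\in V$, the weight $w(A)=\mu(A\setminus F_0)+\xi$.\\
2. Set $F=F_0$, $J=\lceil\log_2(1/\xi)\rceil+5$, $\gamma=1/(40J)$ and $\tau_j=1/8+4\gamma j$.\\
3. For $j=1,\dots,J$, take an unused sample of size $m(\gamma,\xi)$ and put $\hat\nu_j(U)=\hat\mu(U\cap M)$. While some $A$ has $\hat\nu_j(A\setminus F)>\tau_j\,w(A)$, replace $F$ by $F\cup A$.\\
4. Output $F$.
\caption{\textsc{Cover}: greedy weighted covering of the mistakes of $f$.}\label{alg:cover}
\end{algorithm}

The labels requested in round $R-1$ decide membership in $M$ for all samples used by \textsc{Cover}, so step 5 needs no extra round. Write $\nu(U)=\mu(U\cap M)$. Lemma~\ref{lem:cover} below shows that, with high probability, the output $F$ of \textsc{Cover} satisfies
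\begin{equation}\label{eq:cover}
\mu(F\setminus F_0)\le8\,\nu(F\setminus F_0),\qquad
\nu(A_h\setminus F)\le\tfrac14\big(\mu(A_h\setminus F_0)+\xi\big)\quad\text{for all }h\in V .
\end{equation}

\begin{theorem}\label{thm:upper}
For every $R\ge1$ there is an $R$-round algorithm that succeeds on every $(d,\beta,\theta)$-instance with probability at least $1-\delta$, and uses at most
\[
C\,\big(d+\ln(1/\delta)\big)\Big(\rho^2+L^5\,\theta\,(\rho+\lambda)\Big)
\]
labels.
\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg:main}. At $R=2L$ we already have $\lambda\le2$, so we may assume $R\le2L$. The algorithm then draws $O(L^2)$ samples. Each is independent of the samples processed before it, which determine the fixed sets in the formulas applied to it. By a union bound, all the estimates below hold together with probability at least $1-\delta/2$.

\emph{The early rounds.} We show by induction that $h^*\in V_r$. Suppose that $h^*\in V_{r-1}$. By~\eqref{eq:dev} with $\gamma=1/2$ and the choice of $f_r$,
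\begin{equation}\label{eq:erm}
\mu(E_{f_r}\cap W_{r-1})\le3\beta+2\xi_r .
\end{equation}
The models $f_r$ and $h^*$ agree outside $W_{r-1}$, and wherever they differ one of them errs. So they differ on mass at most $4\beta+2\xi_r$, and $h^*\in V_r$. By~\eqref{eq:theta},
\begin{equation}\label{eq:W}
\mu(W_r)\le\theta\,(4\beta+2\xi_r).
\end{equation}
This also holds for $r=0$, since $\xi_0=1/\theta$. Note that $\xi_0\ge\beta$, so $R=1$ is handled by step 3.

\emph{The case $\xi\ge\beta$.} Let $e$ and $e^*\le\beta$ be the masses of the mistakes inside $W$ of the output and of $h^*$. With $\gamma=\epsilon/(8\beta)$, inequality~\eqref{eq:dev} gives $(1-\gamma)e-\gamma\beta\le(1+\gamma)e^*+\gamma\beta$. Hence $e-e^*\le4\gamma\beta/(1-\gamma)\le\epsilon$. The two models agree outside $W$, so the algorithm succeeds.

\emph{The case $\xi<\beta$.} By~\eqref{eq:erm} we have $\nu(G)\le5\beta$. Summing the first part of~\eqref{eq:cover} over the $K$ calls gives $\mu(D)\le40\beta$.

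Call a classifier a \emph{candidate} if it equals some $g_{h,k}$ on $D$ and some model of $V'$ outside $D$. We claim that some candidate has error at most $\err(h^*)$. Let $A=A_{h^*}$ and $a_k=\mu(A\setminus D_k)$. Since $A\subseteq W_{R-2}$, the mistakes of $f$ in $A$ are exactly $A\cap M$, and $h^*$ errs on all of $A\setminus M$. The second part of~\eqref{eq:cover} therefore gives
\[
\err(g_{h^*,k})-\err(h^*)\le2\nu(A\setminus D_k)-a_k\le\frac{a_{k-1}+\xi}{2}-a_k .
\]
Each $g_{h^*,k}$ is a candidate, because $f\in V'$. So the claim holds if the right side is nonpositive for some $k$. Otherwise $a_k-\xi<(a_{k-1}-\xi)/2$ for all $k$, and $a_K\le\xi+2^{-K}\le2\xi$. Then $h^*\in V'$, and $h^*$ is itself a candidate.

It remains to show that step 7 loses at most $\epsilon/2$ on each of the two parts. The sets $D_k$ are nested, so they have at most $N+1$ traces on any $N\ge d$ points. The mistake sets of the models $g_{h,k}$ thus have at most $(N+1)(eN/d)^d$ traces, and their VC dimension is $O(d)$. By the additive bound, the draws from $D$ estimate their error rates on $D$ to within $\epsilon/(160\beta)$. The loss on $D$ is at most $2\mu(D)\epsilon/(160\beta)\le\epsilon/2$.

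Outside $D$, the error of $h\in V'$ minus that of $f$ equals
\[
\mu((E_h\cap A_h)\setminus D)-\mu((E_f\cap A_h)\setminus D).
\]
Both sets lie in $W$ and have mass at most $2\xi$. By~\eqref{eq:dev} with $t\le2$ and $\gamma=\epsilon/(32\xi)$, each mass is estimated to within $\epsilon/8$. The loss outside $D$ is therefore at most $\epsilon/2$.

\emph{The number of labels.} The definitions give
\[
\frac{\beta}{\xi_r}\le\kappa,\qquad\frac{\xi_{r-1}}{\xi_r}\le\kappa,\qquad
\frac{\beta\xi}{\epsilon^2}=\max\Big\{\frac{\lambda^R}{\kappa^{R-1}},\,\rho\Big\}\le\kappa .
\]
Put $d'=d+\ln(1/\delta)$. By~\eqref{eq:W} we have $\mu(W_{r-1})/\xi_r\le6\theta\kappa$. In expectation, the models $f_r$ therefore cost $O(RL\,d'\theta\kappa)$ labels. The $KJ=O(L^2)$ samples for \textsc{Cover} cost $O(L^3d'\theta\kappa)$ labels each.

In step 3 we have $\mu(W)\le6\theta\xi$, and the sample has size $O(Ld'\beta/\epsilon^2)$. In step 6 we have $\mu(W)\le6\theta\beta$, and the sample has size $O(Ld'\xi/\epsilon^2)$. Either costs $O(Ld'\theta\kappa)$ labels in expectation. The draws from $D$ cost $O(d'\rho^2)$. By Chernoff bounds, stopping the algorithm at the stated budget adds at most $\delta/2$ to the failure probability.
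\end{proof}

We now prove the guarantee of the covering routine.

\begin{lemma}\label{lem:cover}
Fix $f$, $V$, $M$ and $F_0$. With probability at least $1-J\delta'$, the output of Algorithm~\ref{alg:cover} satisfies~\eqref{eq:cover}.
\end{lemma}

\begin{proof}
Each pass terminates, because every added set covers a new sample point. Let $F_j$ be the region after pass $j$, and let $U_j=F_j\setminus F_{j-1}$. Suppose that pass $j$ adds $t_j$ sets, of total weight $w_j$. Then $\nu(U_j)+t_j\xi\le\mu(U_j)+t_j\xi\le w_j$.

The sample of pass $j$ is independent of $F_{j-1}$. For all $1\le a\le t$, apply~\eqref{eq:dev} to the sets $U\cap M$ with
\[
U=(A_1\cup\dots\cup A_a)\setminus(F_{j-1}\cup A_{a+1}\cup\dots\cup A_t),
\]
where each $A_i$ ranges over $\{A_h:h\in V\}$. We have $\sum_t t4^{-t}<1$. So with probability at least $1-J\delta'$, all these sets satisfy $|\hat\nu_j(U)-\nu(U)|\le\gamma(\nu(U)+t\xi)$, in every pass.

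Summing the greedy condition over the sets added in pass $j$ gives $\hat\nu_j(U_j)\ge\tau_jw_j$. Hence $w_1\le8$, and
\begin{equation}\label{eq:low}
\nu(U_j)\ge(\tau_j-\gamma)\,w_j .
\end{equation}
In particular $\mu(U_j)\le w_j\le8\nu(U_j)$. Summing over $j$ proves the first part of~\eqref{eq:cover}.

Next take any $a$ sets, of total weight $w$, and let $U$ be their union minus $F_j$. Since pass $j$ has stopped, $\hat\nu_j(U)\le\tau_jw$. The set $U$ has the form above with $t=a+t_j$, and $\nu(U)+a\xi\le w$. Therefore
\begin{equation}\label{eq:up}
\nu(U)\le(\tau_j+\gamma)\,w+\gamma w_j .
\end{equation}
Apply this to the sets added in pass $j+1$, and compare with~\eqref{eq:low}:
\[
(\tau_j+3\gamma)\,w_{j+1}\le\nu(U_{j+1})\le(\tau_j+\gamma)\,w_{j+1}+\gamma w_j .
\]
Thus $w_{j+1}\le w_j/2$, and $w_J\le8\cdot2^{1-J}<\xi$. Every set has weight at least $\xi$, so $w_J=0$. Now~\eqref{eq:up}, for $j=J$ and a single set $A$, gives $\nu(A\setminus F_J)\le(\tau_J+\gamma)w(A)\le w(A)/4$.
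\end{proof}

\begin{corollary}\label{cor:single}
For every class and every dataset with $\err(h^*)\le\beta$, a uniformly random seed and one selected subset suffice to succeed with probability at least $1-\delta$. The total number of labels is at most
\[
C\,\big(d+\ln(1/\delta)\big)\Big(\frac{\beta^2}{\epsilon^2}+\frac{L^5}{\epsilon}\Big).
\]
\end{corollary}

\begin{proof}
Take $R=2$ and $\theta=1/\beta$, so that $\theta\rho=\theta\lambda=1/\epsilon$. The first round is uniform because $W_0=G$.
\end{proof}

To see what this means for a dataset of size $n$, take $\epsilon=\sqrt{\beta d/n}$. This is the usual scale of the statistical error when training on all $n$ labels. For fixed $\beta$, $d$ and $\delta$, the corollary uses $O(\beta n)+\widetilde O(\sqrt n)$ labels. The fraction of the data that must be annotated is thus at most proportional to the error of the best model.

\section{A matching lower bound}
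We next show that all three terms are necessary, already for binary labels.

\begin{theorem}\label{thm:lower}
Suppose that $\epsilon\le\beta/100$, $d\ge CL$ and $CL\le\theta\le1/\beta$. Every $R$-round algorithm that succeeds with probability at least $2/3$ on all binary $(d,\beta,\theta)$-instances needs a label budget of
\[
Q\ \ge\ c\,d\,\Big(\rho^2+\theta\rho+\frac{\theta\lambda}{L^3}\Big).
\]
\end{theorem}

\begin{proof}
We prove the bound for each term separately, using a random instance. We may assume that the algorithm is deterministic, never repeats a query, and makes at most $Q$ queries whatever answers it receives.

\emph{The common setting.} The dataset is divided into \emph{atoms}, and every model is constant on each atom. Atoms have rational masses and contain arbitrarily many points. They are grouped into $p$ \emph{copies}. Any remaining mass forms one more atom, on which all labels and predictions are $0$.

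Each copy has one hidden \emph{special} atom of mass $a/p$, where $40\epsilon\le a\le\beta$. It also has an independent uniform sign $\sigma_i\in\{-1,1\}$. The labels in the special atom are independent bits with mean $1/2+\sigma_i\alpha$, where $\alpha=10\epsilon/a\le1/4$. The class contains a \emph{target} that is correct outside the special atoms and predicts $1$ on special atom $i$ exactly when $\sigma_i=1$. Its error is at most $a\le\beta$. Put
\[
n_0=10^{-4}/\alpha^2=10^{-6}a^2/\epsilon^2,
\]
and call a copy \emph{explored} if its special atom receives more than $n_0$ queries. By Lemma~\ref{lem:test} below, the algorithm cannot meet its guarantee if the expected fraction of explored copies is at most $0.03$.

\emph{The first two terms.} Let $p=d$. Give each copy $N$ atoms of mass $a/p$, where $Na\le\theta\beta$, and choose its special atom uniformly. A model predicts $1$ on at most one atom per copy. The VC dimension is at most $d$, and~\eqref{eq:theta} holds because $\mu(\DIS(H))\le\theta\beta$.

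First take $N=1$ and $a\in[\beta/2,\beta]$. At most $Q/n_0$ copies are explored, so $Q\ge0.03\,dn_0\ge cd\rho^2$.

Next take $a\in[40\epsilon,50\epsilon]$ and $N=\lfloor\theta\beta/a\rfloor$. Suppose that $Q\le dN/10^4$. Then at most $d/100$ copies receive more than $N/100$ queries. All answers in a copy are $0$ until its special atom is touched, so its first $N/100$ queries touch that atom with probability at most $1/100$. The expected explored fraction is then at most $0.02$. Hence $Q>dN/10^4\ge cd\theta\rho$.

\emph{The third term: construction.} We may assume $\lambda>100\rho$, since otherwise the second term dominates. Then $R\le2L$. The instance hides a path in each of many trees, and each round reveals only about $\log_2\lambda$ further levels. Independent paths would make the disagreement coefficient too large by a factor $p$, so we tie them together with a code.

Let $p=\lfloor d/L\rfloor$. There is an absolute constant $\eta\in(0,1/50]$ such that, for all large $p$, some binary linear code of length $p$ has distance and dual distance greater than $\eta p$. Indeed, a random subspace of dimension $\lfloor p/2\rfloor$ has both properties by the Gilbert--Varshamov argument. Any $\lfloor\eta p\rfloor$ coordinates of a uniform codeword are then independent uniform bits. Let $k$ be the power of two in $(\eta\theta/(2L),\,\eta\theta/L]$, and set
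\[
\ell=\Big\lceil\log_2\frac1{\theta\beta}\Big\rceil,\qquad
\xi=\frac1{\theta\lambda^{R-1}}=\frac{\epsilon^2\lambda}{\beta},\qquad
N=\Big\lceil\frac{2^{-\ell}}{L\min\{\beta,\xi\}}\Big\rceil,\qquad
a=\frac{2^{-\ell}}{LN}.
\]
We have $\ell+1\le L$, $\xi\ge100\epsilon$ and $2^{-\ell}/L\ge\theta\beta/(2L)\ge\beta$. It follows that $\frac12\min\{\beta,\xi\}\le a\le\min\{\beta,\xi\}$, and in particular $40\epsilon\le a\le\beta$.

Each copy is a complete binary tree of depth $\ell$. A node at level $j\in\{1,\dots,\ell\}$ holds $k$ atoms of mass $2^{-j}/(Lpk)$. Each leaf also holds $N$ \emph{final} atoms of mass $a/p$. Over all copies, each level has mass $1/L$, and so do the final atoms.

For each level, a model chooses $1+\log_2k$ codewords. Their $i$th coordinates form the \emph{symbol} of copy $i$ at that level. The first bit of the symbol extends a path from the root by one step. The other bits select one of the $k$ atoms at the node reached, which we call a \emph{path atom}. The model also chooses at most one final atom at the leaf of each path. It predicts $1$ exactly on its path atoms and its chosen final atoms. There are at most $p(\ell+1)\le d$ of these, so the VC dimension is at most $d$.

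We check~\eqref{eq:theta}. Suppose that the symbols of two models first differ at level $j$. Then their path atoms at that level differ in at least $\eta p$ copies, so the models differ on mass at least $2\eta2^{-j}/(Lk)\ge2^{1-j}/\theta$. Given $r\ge\beta$, let $j\le\ell$ be the largest level with $2^{1-j}/\theta>r$, or $0$ if there is none. All models in $B(h,r)$ share their symbols up to level $j$. They can disagree only in the subtrees of the common level-$j$ nodes, which have mass at most $2^{-j}$. If $j<\ell$, then $2^{-j}\le\theta r$ by the choice of $j$. If $j=\ell$, then $2^{-j}\le\theta\beta\le\theta r$.

The codewords of the target are chosen independently and uniformly. The special atom of each copy is an independent uniform final atom at the leaf of its path.

\emph{The third term: one round.} Let $u=\lfloor\log_2\lambda\rfloor$ and $j_r=\min\{\ell,ru\}$. Let $t=\lfloor\eta p/2\rfloor\ge\eta p/4$ and $q=Q/t$. We mark copies as the algorithm runs. In round $r$, an unmarked copy is marked \emph{heavy} if it receives more than $q$ queries. Otherwise it is marked \emph{lucky} in either of these cases:
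\begin{itemize}
\item $r<R$, and a query falls in its special atom or in a target path atom at a level greater than $j_r$;
\item $r=R$, and more than $n_0$ queries fall in its special atom.
\end{itemize}
Fewer than $t$ copies are ever heavy, and every explored copy is marked.

Fix the symbols of a copy up to level $j_{r-1}$, and fix at most $q$ queries in it. Suppose that its deeper symbols and the index of its special atom are independent and uniform. A given final atom is then special with probability at most $2^{j_{r-1}-\ell}/N=2^{j_{r-1}}La$.

For $r<R$ this is at most $\lambda^{R-2}L\xi=L/(\theta\lambda)\le1/(k\lambda)$. A level greater than $j_r$ exists only if $j_r=j_{r-1}+u$. A given atom at such a level is a path atom with probability at most $2^{-u-1}/k\le1/(k\lambda)$.

For $r=R$ we have $2^{-j_{R-1}}\ge\frac12\theta\max\{\beta,\xi\}$, so $a2^{-j_{R-1}}\ge\theta\beta\xi/4=\theta\epsilon^2\lambda/4$. By Markov's inequality, the special atom receives more than $n_0$ queries with probability at most
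\[
\frac{q\,2^{j_{R-1}}La}{n_0}=\frac{10^6\,qL\epsilon^2}{a2^{-j_{R-1}}}\le\frac{4\cdot10^6\,qL}{\theta\lambda}.
\]
In every round, the condition for being lucky thus holds with probability at most $\pi:=4\cdot10^6q/(k\lambda)$.

\emph{The third term: all rounds.} In the real run, even the absence of lucky copies reveals information about the codewords. We handle this with a union bound over simulated runs.

Fix a set $T$ of $t$ copies and a map $\tau:T\to\{1,\dots,R\}$. Simulate the algorithm as follows. In round $r$, mark heavy copies as before, and also mark the copies $i\in T$ with $\tau(i)=r$. Answer queries in marked copies truthfully. In unmarked copies, answer $1$ exactly on the target path atoms at levels up to $j_r$. Let $\mathcal E_{T,\tau}$ be the event that, in this simulation, every $i\in T$ is unmarked before round $\tau(i)$, is not heavy in that round, and meets the condition for being lucky in that round.

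When the queries of round $r$ are chosen, the simulation has read only the symbols up to level $j_{r-1}$ and the hidden data of marked copies. These data also determine whether the conditions for earlier rounds were met. The marked copies and $T$ together number at most $2t\le\eta p$. Different codewords are independent, and any $2t$ coordinates of a codeword are independent and uniform. So, given everything read, the deeper symbols and special indices of the unmarked copies with $\tau(i)=r$ are independent and uniform. Multiplying over the rounds gives $\Pr[\mathcal E_{T,\tau}]\le\pi^t$.

Now suppose that the real run has at least $t$ lucky copies. Let $T$ be the first $t$ of them, breaking ties by index, and let $\tau$ record their rounds. Before round $\max\tau$, the simulation marks the same copies as the real run, and all its answers are correct. The two runs therefore make the same queries up to and including round $\max\tau$, so $\mathcal E_{T,\tau}$ holds. Hence
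\[
\Pr[\text{at least $t$ copies are lucky}]\le\binom pt R^t\pi^t\le\Big(\frac{4eR\pi}{\eta}\Big)^t .
\]
If $\pi\le\eta/(2000R)$, this is at most $0.01$. The expected explored fraction is then at most $\eta+0.01\le0.03$, which is impossible. Therefore $\pi>\eta/(2000R)$, and
\[
Q=tq\ \ge\ \frac{c\,p\,k\,\lambda}{R}\ \ge\ \frac{c\,d\,\theta\lambda}{L^3}.\qedhere
\]
\end{proof}

The remaining step is a standard testing argument.

\begin{lemma}\label{lem:test}
In the common setting above, suppose that the expected fraction of explored copies is at most $0.03$. If the atoms contain sufficiently many points, the algorithm fails with probability greater than $1/3$.
\end{lemma}

\begin{proof}
Let $Z$ be the fraction of points in special atoms on which the output differs from the target. Fix a copy $i$, and condition on all hidden data except $\sigma_i$ and the labels in its special atom. Consider the following test for $\sigma_i$. It runs the algorithm and gives up if copy $i$ is about to become explored. Otherwise it reports the output's prediction at a random point of the special atom.

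This test reads at most $n_0$ independent bits of mean $1/2+\sigma_i\alpha$. Each bit contributes at most $22\alpha^2$ to the Kullback--Leibler divergence between the two signs. By Pinsker's inequality, the total variation distance is at most $4\alpha\sqrt{n_0}=0.04$. The test therefore errs or gives up with probability at least $0.48$. Averaging over $i$ gives $\mathbb E Z\ge0.45$, so $\Pr[Z\ge0.1]\ge0.35/0.9>0.38$.

Given the target, the special atoms and the transcript, the unqueried labels are still independent with their original means. At most $Q$ labels were queried. By Hoeffding's inequality, the error of the output on the special atoms exceeds that of the target by $2\alpha aZ+o(1)=20\epsilon Z+o(1)$, with probability $1-o(1)$ as the atoms grow. This holds uniformly over algorithms with budget $Q$. The target makes no mistakes elsewhere. So the excess error is greater than $\epsilon$ with probability at least $0.38-o(1)$.
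\end{proof}

\section{Discussion}
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax cost of batch selection up to logarithmic factors. With no assumption on the data, that is, with $\theta=1/\beta$, one round costs $\widetilde\Theta(d\beta/\epsilon^2)$ labels. Every $R\ge2$ costs $\widetilde\Theta(d\beta^2/\epsilon^2+d/\epsilon)$, so the single-shot pipeline already obtains the full worst-case benefit of adaptivity. When $\epsilon\le\beta^2/L^5$, it is optimal among all sequential algorithms up to a constant factor. For smaller $\theta$, further rounds help only until $\theta\lambda$ falls below $\rho^2+\theta\rho$.

These results count labels and not running time. The algorithm assumes a known bound $\beta$ and exact optimization over subsets of $H$, and its output combines several models. We have not evaluated it experimentally, and the theorems make no claim about the weighted $k$-center method itself. It remains open to close the logarithmic gaps, and to find conditions on an embedding under which metric balls can replace the disagreement sets in Algorithm~\ref{alg:cover}.

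\end{document}
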